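# The Communication Capacity of Dropout-Resilient Secure Multi-Party Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the communication cost of end-to-end, information-theoretically private logistic regression, including the leading constant. There are $N$ clients. Any $T$ of them may collude while following the protocol, and after a single upload round, any $D$ may be unavailable at a time. The clients must output the $J$-th gradient descent iterate from zero, faithfully rounded, and reveal nothing else. We prove that each bit of training data costs
$$\frac{N-1}{N-T-\max\{T,D\}}$$
bits on private links and one bit online. A single perfectly private protocol attains both rates. The result is asymptotic. It holds for fixed $N$, polynomially related sample size and dimension, super-logarithmic precision, and $J\ge2$, when $J$ and the precision are small relative to the sample size and the dimension. The converse has a non-asymptotic form, and it allows nonlinear codes, unlimited interaction, an offline phase and free broadcast. We also prove that constant overhead is impossible for general tasks. For almost every Boolean function, perfectly private protocols with fixed message lengths need $\Omega(T)$ bits per input bit, even when $T$ is a small fraction of $N$.

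## 1 INTRODUCTION

In collaborative learning, several data owners train one model on the union of their datasets. The strongest customary guarantee is end-to-end information-theoretic privacy: a coalition with unbounded computing power learns the final model and nothing more. In particular, it does not see the intermediate models.

Coded computing has made this guarantee much cheaper. COPML (So et al., 2020) trains a logistic regression model on Lagrange-coded data, with communication quadratic in the number of clients. PICO (Lu et al., 2023) makes the communication linear by combining a data-independent offline phase with broadcasts of masked data.

**The missing converse.** Both protocols send an encoding of the whole dataset through the network. Ordinary federated learning exchanges only gradients, whose size does not grow with the dataset. This gap raises three questions. Must the data move at all? If so, with how much redundancy? Can an offline phase reduce the cost, or only reschedule it?

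Known lower bounds do not settle these questions. They concern summation, three parties, or functions whose output can be withheld from chosen parties. In training, everyone receives the same short output.

**Contributions.** We answer all three questions for gradient descent with the exact sigmoid, started at zero, in the honest-but-curious model of Section 3. Let $K=N-T-\max\{T,D\}$.

- We give a perfectly private protocol for every $K\ge1$. Up to lower-order terms, it sends $(N-1)/K$ private bits and one online bit per data bit (Theorem 1).
- We prove a converse for all protocols whose output is always faithfully rounded, even if their privacy is only statistical (Theorem 2). Two gradient steps already force the clients to transmit essentially all of their data.
- In the asymptotic regime (4), the bounds match and give the capacity region (Theorem 3). In that regime, $K\ge1$ is also necessary for feasibility (Theorem 4).
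- For almost every Boolean function of $N$ inputs of $n$ bits, perfect privacy with fixed message lengths costs $\Omega(TNn)$ bits (Theorem 5). Linear communication therefore cannot be extended to arbitrary computations when $T=\Theta(N)$.

The main new idea is in the converse. One honest client can bend the training trajectory through secret intermediate points while leaving its endpoint exactly unchanged. A coalition must not notice the detour, so its messages must be valid for every detour. We show that this determines the coalition's data. The dataset then behaves like a secret key shared among the clients, and a multiterminal key-agreement inequality gives the exact constant.

## 2 RELATED WORK

**Coded private training.** COPML and PICO use Lagrange coding (Yu et al., 2019), whose encoder is packed secret sharing (Franklin and Yung, 1992). Our protocol is assembled from known parts. The masked broadcast and the polynomial masks come from PICO. Masking the dataset once and preprocessing its products follows Beaver (1991) and Mohassel and Zhang (2017). Querying one coded slot at a time is familiar from coded private information retrieval (Freij-Hollanti et al., 2017). What is new is an arrangement of these parts that meets a converse.

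**Secure aggregation.** Exact rates are known for sums (Zhao and Sun, 2021; Zhu et al., 2026). Yi et al. (2026) and Sun (2026) find the rate $(N-1)/(N-T)$ per input symbol, for key distribution and for interactive summation respectively. Our averaging over honest sets also appears in their proofs. Applied to gradients, these results give costs proportional to the model size rather than the dataset size.

**Lower bounds for secure computation.** Cut arguments go back to Chor and Kushilevitz (1991). Data et al. (2016) prove tight three-party bounds. Damgård et al. (2019) prove an overhead of order $T/(N-2T)$ for an inner-product function in which private control bits decide who gets the output. See also Damgård et al. (2021) and Hoover et al. (2026). These are the closest converses to ours. We handle a common output, a numerical algorithm and dropouts, and we obtain the exact constant for every $N$. For the constant, we adapt the secret-key bound of Csiszár and Narayan (2004, 2008).

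When $T\le N/3$, those overhead bounds are constants, whereas Theorem 5 gives $\Omega(T)$. Its counting step is related to the bottleneck-complexity bound of Boyle et al. (2018).

## 3 PROBLEM FORMULATION

**Collaborative logistic regression.** Client $h\in[N]$ holds a dataset $X_h$ of $m$ labeled samples in $\mathbb R^d$, each of Euclidean norm at most one. Put $M=Nm$, write $X$ for all the data, and write $X_A$ for the data of a set $A$ of clients.

Replacing a sample $(x,0)$ by $(-x,1)$ preserves the cross-entropy loss, so we take all labels to be $1$. Let $\rho(\tau)=1/(1+e^\tau)$, $\eta\in(0,1]$ and $\gamma=\eta/M$. Gradient descent is
$$w_0=0,\qquad w_{t+1}=G_X(w_t),\qquad G_X(w)=w+\gamma\sum_{i=1}^M\rho(x_i\cdot w)\,x_i. \tag{1}$$
We have $\|w_t\|\le t$. The Jacobian of $G_X$ is symmetric with eigenvalues in $[3/4,1]$, so $G_X$ is non-expansive.

Fix $J\ge2$, and set $F(X)=w_J$ and $\Lambda=MdJ/\eta$. Logarithms are to base two. In every execution, the available clients must output a common *faithful rounding* of $F(X)$:
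$$\hat w\in2^{-\ell}\mathbb Z^d,\qquad \|\hat w-F(X)\|_\infty<2^{-\ell}. \tag{2}$$
The protocol may choose the rounding direction, possibly at random. Some restriction on the output is needed, because surplus digits could encode the intermediate models.

**Network and dropouts.** Clients have independent finite random tapes, pairwise private links and a broadcast channel. There is no dealer. A protocol has finitely many synchronous rounds, in three parts:

1. an interactive *offline phase* that does not use the data;
2. one *upload round*;
3. an interactive *training phase*.

All clients take part in the first two, as in PICO's dataset encoding. In each training round, up to $D$ clients, not known in advance, send nothing. A returning client can read the messages it missed.

Each message belongs to a prefix-free code determined by the earlier view of each recipient. Fixed message lengths are a special case.

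**Threat model.** Up to $T$ clients, with $1\le T<N$, follow the protocol and pool their views. The view $V_B$ of a set $B$ consists of its data, its tapes, its messages and all broadcasts.

A protocol is *$\varepsilon$-private* if, for every dropout pattern and every $|B|\le T$, there is a randomized map $\mathrm{Sim}$ such that, for all $X$,
$$d_{\rm TV}\big((V_B,\hat w),\ (\mathrm{Sim}(X_B,\hat w),\hat w)\big)\le\varepsilon. \tag{3}$$
Perfect privacy means $\varepsilon=0$. This is the condition $I(X;V_B\mid X_B,\hat w)=0$ of Lu et al. (2023), imposed for every data distribution.

**Main problem.** Let $C_{\rm priv}$ count the bits sent on private links in all three parts. Let $C_{\rm on}$ count all bits sent after the offline phase, with each broadcast counted once. Both are expectations over the tapes, maximized over data and dropout patterns. We normalize by $Md\ell$, the size of the data at the output precision.

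- *Which pairs $(C_{\rm priv},C_{\rm on})/(Md\ell)$ can a private protocol achieve?*

Table 1: Comparison with PICO, which replaces the sigmoid by a polynomial of degree $r$ and uses a packing parameter $K'\le\frac{N-D-1}{2r+1}-T+1$.

| | PICO | This paper |
|---|---|---|
| Clients needed | $D+(2r+1)T+1$ | $T+\max\{T,D\}+1$ |
| Private symbols per data entry | $(N-1)/K'$ | $(N-1)/K$ |
| Online symbols per data entry | $1$ | $1$ |
| Further symbols per iteration | $O(Nd)$ | $(m+d)\,\mathrm{poly}(N,\ell,\log\Lambda)$ |
| Converse | none | matching in regime (4) |

## 4 A CAPACITY-ACHIEVING FRAMEWORK

Assume $K\ge1$. Then
$$K+2T\le N\qquad\text{and}\qquad K+T\le N-D.$$
We use the first inequality offline, when all clients are present and two coded objects are multiplied. We use the second online, when coded data is multiplied only by public vectors.

Let $p=\ell+\lceil\log(8J^2\sqrt d)\rceil$. Choose a prime $q$ with $2^{p+1}(M+d)<q\le2^{p+2}(M+d)$, and put $\ell_+=\lceil\log q\rceil=\ell+O(\log\Lambda)$. Fix distinct $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_K\in\mathbb F_q$.

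Short vectors are kept in a standard *arithmetic black box* built from Shamir sharing (Appendix A). We write $[v]$ for a value stored there. The dataset never enters the box.

**1. Dataset Encoding.** Each client rounds its entries toward zero to multiples of $2^{-p}$. Call the result $\bar X$, and let $Y=2^p\bar X$. Client $h$ pads its rows of $Y$ with zeros and splits them into blocks $Y_{h1},\dots,Y_{hK}$ of size $\lceil m/K\rceil\times d$.

**(Offline)** Client $h$ draws a uniform matrix polynomial $U_h(z)$ of degree less than $K+T$. It sends $U_h(\alpha_j)$ to each other client $j$.

**(Online)** In the upload round, it broadcasts $Y_{hk}-U_h(\beta_k)$ for all $k\in[K]$.

**2. Coded Matrix–Vector Products.** Let $U(z)$ be the vertical stack of the $U_h(z)$, or the transpose of that stack. Given $[v]$, the following procedure produces $[U(\beta_k)v]$ for all $k$. Each call uses fresh randomness.

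**(Offline)** The box samples:

- a uniform vector $r$;
- for each $k$, a uniform vector polynomial $r_k(z)$ of degree at most $T$ with $r_k(\beta_k)=r$;
- a uniform vector polynomial $\phi(z)$ of degree less than $K+T$.

It reveals $r_k(\alpha_j)$ and $\phi(\alpha_j)$ to client $j$, who inputs $U(\alpha_j)r_k(\alpha_j)$. Since $\deg(Ur_k)\le K+2T-1<N$, interpolation inside the box gives $[U(\beta_k)r]$.

**(Online)** The box opens $\hat v=v-r$. Each available client $j$ broadcasts $U(\alpha_j)\hat v+\phi(\alpha_j)$. At least $K+T$ values arrive, so everyone can interpolate $\psi(z)=U(z)\hat v+\phi(z)$. Then
$$[U(\beta_k)v]=\psi(\beta_k)-[\phi(\beta_k)]+[U(\beta_k)r].$$

The differences $Y_{hk}-U_h(\beta_k)$ are public. One call therefore yields $[Yv]$, and $K$ transposed calls yield $[Y^\top v]$.

**3. Gradient Computing and Model Update.** The model $\bar w_t\in2^{-p}\mathbb Z^d$ is stored in the box bit by bit, starting from $\bar w_0=0$. We apply component 2 to one bit slice at a time. For a $0/1$ vector $v$, the entries of $Yv$ and $Y^\top v$ have absolute value below $q/2$, so they are recovered as integers. Slicing keeps $\log q$ near $\ell$ instead of $2\ell$.

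Each iteration has four steps:

1. Compute $\bar X\bar w_t$ exactly, recombining the slices with a Boolean circuit.
2. Compute $\bar e\in[0,1]^M\cap2^{-p}\mathbb Z^M$ within $2^{-p}$ of $\rho(\bar X\bar w_t)$ in each entry.
3. Compute $\bar X^\top\bar e$ exactly, again by slices.
4. Compute $\bar w_{t+1}$ within $2^{-p}$ of $\bar w_t+\gamma\bar X^\top\bar e$ in each entry.

**Final Model Recovery.** The box rounds $\bar w_J$ to a nearest point of $2^{-\ell}\mathbb Z^d$ and opens it.

## 5 THEORETICAL ANALYSIS

Below, $c_0$ and $c_1$ are absolute constants.

**Theorem 1.** *(Achievability) If $K\ge1$, the protocol of Section 4 satisfies (2), is perfectly private, and has*
$$C_{\rm priv}\le\frac{N-1}{K}Md\ell_++J(m+d)(N\ell_+)^{c_1},\qquad C_{\rm on}\le Md\ell_++J(m+d)(N\ell_+)^{c_1}.$$

*Proof.* See Appendix A. □

For the converse, choose an odd integer $s\ge1$ and an integer $a$ with $\binom as\ge M$. Define
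$$\ell_-=\ell-\lceil c_0s^2\log\Lambda\rceil,\qquad L=(m-3)(d-a-2N-1)\,\ell_-,\qquad L_0=d(\ell+\log\Lambda)+2.$$

**Theorem 2.** *(Converse) Suppose that $K\ge1$ and that all three factors of $L$ are positive. Every $\varepsilon$-private protocol satisfying (2) has*
$$C_{\rm priv}\ge\frac{N(N-1)}{K}\Big((1-\varepsilon\Lambda^s)L-L_0\Big),\qquad C_{\rm on}\ge N\Big((1-\varepsilon\Lambda^s)L-1\Big).$$

*Proof.* See Appendices B and C. □

Now fix $N,T,D$, and let $d\to\infty$ with
$$\Lambda\le d^{O(1)},\qquad \ell/\log d\to\infty,\qquad J\ell^{c_1}=o(\min\{m,d\}). \tag{4}$$
One example is $m=d^2$, $\eta=1$ and $J=\ell=\lceil\log^2d\rceil$. A pair $(R_{\rm priv},R_{\rm on})$ is *achievable* if there are perfectly private protocols with $C_{\rm priv}\le(R_{\rm priv}+o(1))Md\ell$ and $C_{\rm on}\le(R_{\rm on}+o(1))Md\ell$.

**Theorem 3.** *(Capacity region) If $K\ge1$, then along any sequence satisfying (4), a pair is achievable if and only if*
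$$R_{\rm priv}\ge\frac{N-1}{N-T-\max\{T,D\}}\qquad\text{and}\qquad R_{\rm on}\ge1.$$

*Proof.* In Theorem 1, $\ell_+=(1+o(1))\ell$ and the additive terms are $o(Md\ell)$.

For the converse, let $\Lambda\le d^C$. Fix an odd $s\ge2C$ and take $a=s\lceil\sqrt d\rceil$. Then $\binom as\ge d^{s/2}\ge M$. Moreover, $L=(1-o(1))md\ell$ and $L_0=o(L)$. Apply Theorem 2. □

**Theorem 4.** *(Recovery threshold) Suppose that the three factors of $L$ are positive and that $L>L_0$. A perfectly private protocol satisfying (2) exists if and only if $N\ge T+\max\{T,D\}+1$.*

*Proof.* See Appendix C. □

**Remark 1.** When $D=0$, our protocol needs neither broadcast nor an offline phase. Client $h$ chooses $U_h$ subject to $U_h(\beta_k)=Y_{hk}$ and distributes it in the upload round. The other offline steps run afterwards. Sending the remaining broadcasts over private links affects only the lower-order term. Thus, under (4), the optimal *total* rate in the plain point-to-point model is $(N-1)/(N-2T)$.

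**Remark 2.** With an offline phase, the first $T$ dropouts do not change the capacity. For $N=60$, $T=9$ and $D\le9$, the optimal private rate is $59/42\approx1.40$. PICO's encoding has rate $59/11\approx5.36$ already at $D=0$ and $r=1$.

PICO keeps two advantages: it divides the local computation among the clients, and its cost per iteration does not depend on $m$. It also computes a polynomial surrogate from a random start, so Theorem 2 is not a statement about PICO's own output.

Our last result shows that bounded overhead depends on the structure of the task.

**Theorem 5.** *(General tasks) Let $1\le T<N/2$. For all but a vanishing fraction, as $Nn\to\infty$, of the functions $f:(\{0,1\}^n)^N\to\{0,1\}$, the following holds. Every error-free, perfectly private protocol with fixed message lengths that gives $f$ to all clients has*
$$C_{\rm priv}\ge(T+1)\big((N-T-1)n-\log N-1\big).$$

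*Proof.* See Appendix D. □

## 6 CONCLUSION

In regime (4), hiding the intermediate models of logistic regression costs as much as secret sharing the dataset, and the optimal redundancy is $(N-1)/(N-T-\max\{T,D\})$. The exact cost remains open at constant precision, for very large $J$, and for protocols that may occasionally violate (2).

## SUPPLEMENTARY MATERIAL

## A ANALYSIS OF THE PROTOCOL

**The black box.** We use the following standard result (Ben-Or et al., 1988; Beaver, 1991). For $N>2T$ and $q>N$, degree-$T$ Shamir sharing realizes an ideal box with perfect privacy against $T$ honest-but-curious clients. The box accepts inputs in $\mathbb F_q$, samples uniform elements, adds, multiplies, and reveals values to chosen clients. Each operation costs $N^{O(1)}$ field elements, and linear operations are free.

Prepare multiplication triples offline, together with sharings of zero to rerandomize each opening. Every online multiplication or public opening then needs only broadcasts from any $T+1$ clients. We have $N-D\ge T+1$, and a returning client can update its shares from the broadcasts.

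The box can evaluate Boolean circuits on stored bits. It can also extract the bits of a stored element $y$. Offline, $T+1$ clients input the bits of uniform field elements, and a circuit adds them modulo $q$ to obtain the bits of a uniform $r$. Online, the box opens $y+r$, and a circuit subtracts $r$ modulo $q$. This costs $(N\ell_+)^{O(1)}$ bits.

**Correctness.** Rounding moves each sample by at most $\sqrt d\,2^{-p}$ and does not increase its norm. Hence
$$\|G_X(w_t)-G_{\bar X}(w_t)\|\le(1+J/4)\sqrt d\,2^{-p},\qquad\|\bar w_{t+1}-G_{\bar X}(\bar w_t)\|\le2\sqrt d\,2^{-p}.$$
Since $G_{\bar X}$ is non-expansive,
$$\|\bar w_J-w_J\|\le J(3+J/4)\sqrt d\,2^{-p}\le2^{-\ell}/4.$$
The final rounding adds at most $2^{-\ell}/2$ per coordinate, which proves (2).

**Privacy.** By composition, we may treat the box as ideal. Beyond its own data and tapes, a coalition $B$ with $|B|\le T$ sees the following.

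1. For each honest $h$, it sees $U_h(\alpha_j)$ for $j\in B$ and $Y_{hk}-U_h(\beta_k)$ for $k\in[K]$. These are jointly uniform, because they involve at most $K+T$ evaluations of $U_h$.
2. In each product, it sees $r_k(\alpha_j)$ and $\phi(\alpha_j)$ for $j\in B$. These are jointly uniform and independent of $r$, so $\hat v$ is uniform too.
3. It sees evaluations of $\psi$. Given everything earlier, $\psi$ is uniform among polynomials of degree less than $K+T$ that take the known values $U(\alpha_j)\hat v+\phi(\alpha_j)$ at $\alpha_j$ for $j\in B$.
4. It sees the uniform values opened during bit extraction.
5. It sees $\hat w$, which is a deterministic function of $X$.

Items 1–4 can be sampled without the honest data. This proves (3) with $\varepsilon=0$.

**Communication.** Dataset encoding sends $N(N-1)\lceil m/K\rceil d$ field elements privately and broadcasts $NK\lceil m/K\rceil d$.

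An iteration makes $O(K\ell_+)$ calls to component 2, each costing $(m+d)N^{O(1)}$ elements. It also performs $O((M+d)\ell_+)$ bit extractions and evaluates $O(M+d)$ circuits of size $\ell_+^{O(1)}$. For $\rho$, such a circuit clips the argument to $[-p-2,p+2]$, evaluates a Taylor polynomial of the exponential, and divides. Summing these costs proves Theorem 1. □

## B TRAJECTORIES WITH A COMMON ENDPOINT DETERMINE THE DATA

Assume that the three factors of $L$ are positive. Let
$$\Xi=\{n/s:\ n\in\mathbb Z_{\ge0}^a,\ n_1+\dots+n_a\le s\}.$$
Then $|\Xi|\le(a+1)^s$, so $|\Xi|+3\le\Lambda^s$. For a set $A$ of clients, $F(x,z)$ denotes the final iterate when $A$ holds $x$ and its complement $A^c$ holds $z$.

**Lemma 1.** *There are sets $\mathcal S_1,\dots,\mathcal S_N$, each consisting of $2^L$ local datasets, with the following property. Let $\emptyset\ne A\subsetneq[N]$ and $x\in\mathcal S_A=\prod_{h\in A}\mathcal S_h$. Let $o$ be a faithful rounding of $F(x,z)$ for some $z\in\mathcal S_{A^c}$. Then there are inputs $z_\xi=z_\xi(x,o)$ for $A^c$, indexed by $\xi\in\Xi$, such that:*

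1. *$F(x,z_\xi)=o$ exactly, for every $\xi$;*
2. *if $x'\in\mathcal S_A$ and $\|F(x',z_\xi)-o\|_\infty<2^{-\ell}$ for every $\xi$, then $x'=x$.*

*Proof.* For a large absolute constant $c$, put
$$\theta=\Lambda^{-cs},\qquad\nu=\theta^s,\qquad\mu=\theta^{-s-1}2^{-\ell},\qquad c_0=3c+1.$$
Then $2^{-\ell}\le\mu$ and $2^{\ell_-}\mu\le\nu/d$. We write $y\lesssim y'$ if $y\le\Lambda^{O(s)}y'$, with an absolute implied constant that does not depend on $c$. Note that $s\le a\le d\le\Lambda$.

**Step 1: A pair of samples that makes a detour.** A sample of norm $r$ that is orthogonal to all other samples appears in $w_t$ with coefficient $g_t(r)$, where
$$g_0=0,\qquad g_{t+1}=g_t+\gamma\rho(r^2g_t).$$
Suppose $r^2\le1/J$. Then $r^2g_t\in[0,1/2]$ for $t\le J$. On this interval, $\rho\in[1/3,1/2]$ and $-\rho'\in[1/5,1/4]$.

So the second differences of $g_t$ lie in $-\gamma^2r^2[1/15,1/8]$, and $g_J\in\gamma J[1/3,1/2]$. Comparison with the parabola $t(J-t)/2$ gives
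$$\frac{g_t(r)}{g_J(r)}-\frac tJ\ \in\ \gamma r^2\,\frac{t(J-t)}J\Big[\frac1{15},\frac3{16}\Big].$$
Take $r_1^2=1/J$ and $r_2^2=1/(4J)$. Since $\frac1{15}-\frac3{64}>\frac1{60}$,
$$\kappa_t:=\frac{g_t(r_1)}{g_J(r_1)}-\frac{g_t(r_2)}{g_J(r_2)}\ \ge\ \frac{\gamma\,t(J-t)}{60J^2}.$$

Consider two orthogonal samples of norms $r_1$ and $r_2$. Let $e$ be the unit vector along the endpoint of their trajectory, and put $\sigma_i=r_ig_J(r_i)$. Along one of the two unit normals $e'$ to $e$ in their plane, the trajectory has component
$$b_t=\kappa_t\,\sigma_1\sigma_2\big/\sqrt{\sigma_1^2+\sigma_2^2}.$$
Thus $b_t\ge0$ and $b_J=0$. The maximum $b_*=\max_{t<J}b_t$ satisfies $\Lambda^{-O(1)}\le b_*\le J$.

The two samples are fixed linear combinations of $e$ and $e'$. For any orthonormal pair $(e,e')$ in $\mathbb R^d$, call the same combinations the *gadget* $\mathcal G(e,e')$. Its trajectory makes the detour $b_te'$, and its endpoint does not depend on $e'$.

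**Step 2: The datasets.** Divide the coordinates into four groups:

- two coordinates for each client $h$, with unit vectors $e_h,e'_h$;
- one spare coordinate, with unit vector $e_0$;
- $a$ *address* coordinates;
- $d-a-2N-1$ *payload* coordinates.

A dataset in $\mathcal S_h$ consists of $\mathcal G(e_h,e_h')$, one zero sample, and $m-3$ samples $\theta u_i+v_i$. The address $u_i$ is the indicator vector of a fixed $s$-subset of $[a]$. These subsets are distinct across all samples of all clients. The payload $v_i$ has arbitrary entries in $\{0,\mu,\dots,(2^{\ell_-}-1)\mu\}$. Hence $|\mathcal S_h|=2^L$ and $\|v_i\|\le\nu$.

**Step 3: Reaching $o$ exactly.** Fix a client $h\notin A$. View $\xi\in\Xi$ as an address vector, and put $e'_\xi=\xi+\sqrt{1-\|\xi\|^2}\,e_0$.

Start from the element of $\mathcal S_{A^c}$ with zero payloads. Replace the gadget of $h$ by $\mathcal G(e_h,e'_\xi)$, and replace its zero sample by a vector $\zeta$ with $\|\zeta\|\lesssim\theta$. Call the result $z_\xi[\zeta]$. For large $c$, every sample has squared norm at most $1/J$.

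Let $w_t^\circ$ be the trajectory with all non-gadget samples set to zero. The gadgets are mutually orthogonal. So the address part of $w_t^\circ$ is $b_t\xi$, and $w_J^\circ$ is the same as with the original gadgets. The other samples change each update by $\lesssim\theta$. Non-expansiveness therefore gives
$$\|w_t-w_t^\circ\|\lesssim\theta\qquad(t\le J). \tag{5}$$
The same estimate holds for $(x,z)$ with the original gadgets. It follows that
$$R:=\frac4{\gamma J}\,\|F(x,z_\xi[0])-o\|\lesssim\theta.$$

For $\|\zeta\|\le R$, let $E_t$ be the trajectory for $z_\xi[\zeta]$ minus the trajectory for $z_\xi[0]$. For large $c$, we have $|\rho(\zeta\cdot w_t)-\frac12|\le\frac1{20}$. The contribution of all other samples to an update is $1/(4J)$-Lipschitz in $w$. Thus
$$\|E_{t+1}-E_t-\gamma\zeta/2\|\le\frac{\|E_t\|}{4J}+\frac{\gamma\|\zeta\|}{20}.$$
Induction gives $\|E_t\|\le\gamma t\|\zeta\|$. Summing then gives $\|E_J-\gamma J\zeta/2\|\le\gamma J\|\zeta\|/4$.

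Consequently, the continuous map
$$\zeta\mapsto\zeta-\frac2{\gamma J}\big(F(x,z_\xi[\zeta])-o\big)$$
sends the ball of radius $R$ into itself. By Brouwer's theorem it has a fixed point $\zeta$. Set $z_\xi=z_\xi[\zeta]$. This proves the first claim.

**Step 4: The payloads enter almost linearly.** Write $w_t=\sum_i\chi_{i,t}x_i$, where
$$\chi_{i,t}=\gamma\sum_{t'<t}\rho(x_i\cdot w_{t'})\in[0,\gamma J].$$
Applied to $(x,z)$, this shows that the payload part of $o$ has norm $\lesssim\nu$. Now apply it to $(x,z_\xi)$. The final coefficient of $\zeta$ is at least $\gamma J/3$, so the payload part of $\zeta$ has norm $\lesssim\nu$. Hence every sample and every iterate for $(x,z_\xi)$ has payload of norm $\lesssim\nu$.

Let $x'$ be as in the second claim. Put $\delta_i=v_i'-v_i$ and $\Delta=\max_i\|\delta_i\|_\infty$.

The coefficient vectors satisfy $\chi_{t+1}=\chi_t+\gamma\rho(\Gamma\chi_t)$, where $\Gamma$ is the Gram matrix of the samples. Its entries have absolute value at most $1/J$, so this update is $(1+\frac1{4J})$-Lipschitz in the maximum norm. Replacing $x$ by $x'$ changes each entry of $\Gamma$ by $\lesssim\nu\Delta$. It therefore changes $\chi_J$ by $\lesssim\nu\Delta$.

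Comparing the payload parts of $F(x',z_\xi)$ and $F(x,z_\xi)=o$ now gives
$$\Big\|\sum_i\chi_{i,J}\,\delta_i\Big\|_\infty\lesssim2^{-\ell}+\nu^2\Delta.$$

Choose a payload coordinate $j$ at which $\Delta$ is attained, and define
$$f(y)=\sum_i\delta_{ij}\,\rho(\theta b_*\,u_i\cdot y),\qquad y\in\mathbb R^a.$$
This function does not depend on $\xi$. Let $\omega_t$ be the address part of $w_t$ for $(x,z_\xi)$. For the samples in this sum, $|x_i\cdot w_t-\theta u_i\cdot\omega_t|\lesssim\nu^2$. Since $\nu^2\le\theta^{s+1}$, we obtain
$$\Big|\sum_{t<J}f(\omega_t/b_*)\Big|\lesssim2^{-\ell}+\theta^{s+1}\Delta. \tag{6}$$

**Step 5: Separating the samples.** Let $P$ be the Taylor polynomial of $f$ at zero of degree $s$. For a polynomial, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients.

On the complex unit disc $|\rho|\le1$, so the Taylor coefficients of $\rho$ have absolute value at most one. Hence $|f(y)-P(y)|\lesssim\theta^{s+1}\Delta$ whenever $\|y\|_\infty\le2$.

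Put $Q(y)=\sum_{t<J}P(b_ty/b_*)$. By (5), $\|\omega_t/b_*-b_t\xi/b_*\|\lesssim\theta$. So (6) implies
$$|Q(\xi)|\lesssim2^{-\ell}+\theta^{s+1}\Delta+\theta\|P\|_1\qquad(\xi\in\Xi). \tag{7}$$

Passing from $P$ to $Q$ multiplies each coefficient of degree $k$ by $\sum_{t<J}(b_t/b_*)^k\ge1$. Thus $\|P\|_1\le\|Q\|_1$.

Newton's interpolation formula, with forward differences $\nabla$ of step $1/s$, reads
$$Q(y)=\sum_{n/s\in\Xi}(\nabla^nQ)(0)\prod_{k=1}^a\binom{sy_k}{n_k}.$$
Each difference has absolute value at most $2^s\max_\Xi|Q|$, and each product has norm at most $(2s)^s$. So $\|Q\|_1\lesssim\max_\Xi|Q|$. For large $c$, the last term of (7) can be absorbed, which leaves
$$\|P\|_1\lesssim2^{-\ell}+\theta^{s+1}\Delta.$$

The addresses are distinct $s$-subsets. Hence the squarefree monomial supported on the address of sample $i$ has coefficient exactly $\delta_{ij}(\theta b_*)^s\rho^{(s)}(0)$ in $P$.

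Now $\rho(\tau)=\frac12-\frac12\tanh(\tau/2)$, and the odd derivatives of $\tanh$ at zero are nonzero integers. So $|\rho^{(s)}(0)|\ge2^{-s-1}$, and
$$\theta^s\Delta\lesssim2^{-\ell}+\theta^{s+1}\Delta.$$
For large $c$, this forces $\Delta<\theta^{-s-1}2^{-\ell}=\mu$. Payload entries are multiples of $\mu$, so $x'=x$. □

## C THE CONVERSE

Draw the $X_h$ independently and uniformly from the sets $\mathcal S_h$. Unless stated otherwise, no client drops out and views are taken at the end of the protocol.

**Lemma 2.** *Let $\emptyset\ne A\subsetneq[N]$.*

*(a) If $|A|\le T$, then $H(X_A\mid V_{A^c})\le1+(|\Xi|+1)\varepsilon|A|L$.*

*(b) If $|A|\le D$, then $H(X_A\mid V_{A^c})=0$.*

*Proof.* (a) The *cut transcript* consists of all broadcasts and all messages between $A$ and $A^c$. If two executions have the same cut transcript, then the $A$-side of one and the $A^c$-side of the other form an execution. This follows by induction over the rounds.

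Consider an execution with $X_A=x$ and output $o$. Call it *good* if its view $V_A$ has positive probability on input $(x,z_\xi(x,o))$ for every $\xi$.

On that input, $F$ equals the grid point $o$, so (2) forces the output $o$. By (3), $\mathrm{Sim}(x,o)$ falls outside the support of $V_A$ on that input with probability at most $\varepsilon$. Take a union bound over $\xi$, and apply (3) to the actual input. The execution is good except with probability $(|\Xi|+1)\varepsilon$.

Suppose that a good execution shares its view $V_{A^c}$ with an execution in which $A$ holds $x'\in\mathcal S_A$. The two have the same cut transcript and the same output $o$. By goodness, that transcript also occurs on $(x,z_\xi)$. Gluing gives an execution on $(x',z_\xi)$ in which $A$ outputs $o$.

So $\|F(x',z_\xi)-o\|_\infty<2^{-\ell}$ for every $\xi$, and Lemma 1 gives $x'=x$. Thus $V_{A^c}$ determines $X_A$ in good executions. Fano's inequality proves (a).

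(b) Suppose that executions with $X_A=x$ and $X_A=x'$ give $A^c$ the same view. Choose any $o$ allowed for $x$ in Lemma 1. In both executions, keep the tapes, replace the data of $A^c$ by $z_\xi(x,o)$, and let $A$ be silent throughout training.

The offline phase and the upload messages of $A$ do not change. So $A^c$ has the same view, and the same output, in the two modified executions. That output is $o$, because $F(x,z_\xi)=o$. This holds for every $\xi$, so (2) and Lemma 1 give $x'=x$. □

**Lemma 3.** *If $|B|=T$, then $H(X\mid V_B)\ge(N-T)L-\varepsilon NL-L_0+1$.*

*Proof.* Couple $V_B$ with $\tilde V=\mathrm{Sim}(X_B,\hat w)$, keeping $(X,\hat w)$ the same, so that they differ with probability at most $\varepsilon$. Conditioning on whether they differ, and using $H(X)=NL$ with $X$ uniform, gives
$$H(X\mid V_B)\ge H(X\mid\tilde V)-1-\varepsilon NL.$$
Moreover, $H(X\mid\tilde V)\ge H(X\mid X_B,\hat w)\ge(N-T)L-H(\hat w)$. Since $\|\hat w\|_\infty\le J+1$, we have $H(\hat w)\le L_0-2$. □

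The next lemma adapts the Csiszár–Narayan bound to private links.

**Lemma 4.** *Let $|B|=T$, $P=B^c$, $n=N-T$ and $1\le j<n$. Let $C_P$ be the expected number of bits sent on private links inside $P$. With $\lambda=1/\binom{n-1}{j-1}$,*
$$\frac{n-j}{n-1}\,C_P\ \ge\ H(X\mid V_B)-\lambda\sum_{A\subset P,\ |A|=j}H(X_A\mid V_{A^c}).$$

*Proof.* Complements are taken in $[N]$, and sums run over the $j$-subsets of $P$. Each client of $P$ lies in sets of total weight one. Let $W$ denote all data and tapes. Deliver the messages one at a time, and track
$$\Phi=H(W\mid V_B)-\lambda\sum_AH(W\mid V_{A^c}).$$
Initially $\Phi=0$, by independence across clients.

A message $Z$ is a function of $W$. If a set $S$ sees it, then $H(W\mid V_S)$ falls by $H(Z\mid V_S)$. This amount is zero when $S$ contains the sender. There are three cases.

- The sender lies in $B$. Then $\Phi$ does not change.
- The sender $h$ lies in $P$, and $B$ sees $Z$. This case includes broadcasts. Since $B\subset A^c$, the change is
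$$-H(Z\mid V_B)+\lambda\sum_{A\ni h}H(Z\mid V_{A^c})\le0.$$
- The message goes privately from $h\in P$ to $h'\in P$. The change is
$$\lambda\sum_{A\ni h,\ A\not\ni h'}H(Z\mid V_{A^c})\le\lambda\binom{n-2}{j-1}H(Z\mid V_{h'})=\frac{n-j}{n-1}H(Z\mid V_{h'}).$$

By the prefix-free convention, $H(Z\mid V_{h'})$ is at most the expected length of $Z$. So at the end, $\Phi\le\frac{n-j}{n-1}C_P$.

Since $X$ is a function of $W$, we also have
$$\Phi=H(X\mid V_B)-\lambda\sum_AH(X_A\mid V_{A^c})+\Big[H(W\mid X,V_B)-\lambda\sum_AH(W\mid X,V_{A^c})\Big].$$
It remains to show that the bracket is nonnegative. The variable $W$ and the collection of all views determine each other. Order $P$, and let $V_{<h}$ be the views of the clients of $P$ before $h$. The chain rule gives
$$H(W\mid X,V_{A^c})\le\sum_{h\in A}H(V_h\mid V_{<h},X,V_B).$$
The weighted sum of the right-hand sides is $H(W\mid X,V_B)$, as required. □

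**Proof of Theorem 2.** Take $j=\max\{T,D\}$, so that $n-j=K$. The weights in Lemma 4 sum to $n/j$. Combine Lemmas 2, 3 and 4, and use $N\le2n$ and $|\Xi|+3\le\Lambda^s$. This gives
$$\frac K{n-1}\,C_P\ge n\big((1-\varepsilon\Lambda^s)L-L_0\big).$$
Now average over $B$. Each link lies inside $P$ for a fraction $\frac{n(n-1)}{N(N-1)}$ of the choices. The bound on $C_{\rm priv}$ follows.

For the online bound, take $A=\{h\}$. Lemma 2(a) gives $I(X_h;V_{A^c})\ge(1-\varepsilon\Lambda^s)L-1$. At the end of the offline phase, this mutual information is zero. Afterwards it grows only when $h$ sends a message, and by at most the expected length of that message. Sum over $h$. □

**Proof of Theorem 4.** Theorem 1 gives sufficiency. Suppose instead that $N-T\le\max\{T,D\}$, and take $|B|=T$. Lemma 2 with $A=B^c$ gives $H(X\mid V_B)\le1$. Lemma 3 gives $H(X\mid V_B)\ge L-L_0+1>1$, a contradiction. □

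## D GENERAL TASKS

**Proof of Theorem 5.** Here $n$ is the input length, and no client drops out. Put $S=(N-T-1)n-\log N-1$. We may assume $S\ge0$.

Call $f$ *exceptional* if it has a protocol of the stated kind and a set $B$ of size $T$ such that every client outside $B$ exchanges at most $S$ private bits with the other clients outside $B$.

Let $f$ be exceptional. Set the inputs of $B$ to zero, and fix one execution, with output $o$ and coalition view $V_B$. This fixes all broadcasts and all messages to and from $B$.

For $h\notin B$, consider pairs consisting of an input of $h$ and a transcript of its links inside $B^c$. Let $\mathcal R_h$ be the set of pairs that, together with the fixed messages, agree with the program of $h$ for some tape.

We claim that $f(0,z)=o$ if and only if the links inside $B^c$ can be assigned transcripts so that every $h\notin B$, with input $z_h$, has its pair in $\mathcal R_h$.

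- If $f(0,z)=o$, then perfect privacy gives an execution on $(0,z)$ with view $V_B$. It supplies the assignment.
- Conversely, such an assignment glues to an execution on $(0,z)$ with view $V_B$. Its output is $o$, and the protocol makes no errors.

So $f(0,\cdot)$ is determined by $o$, the link lengths and the sets $\mathcal R_h$. The sets can be described with at most $N2^{n+S}=\frac12\,2^{(N-T)n}$ bits in total. For a uniformly random $f$, the restriction $f(0,\cdot)$ consists of $2^{(N-T)n}$ independent bits. A union bound over $B$, $o$ and the lengths shows that the fraction of exceptional functions is at most
$$2^{N+1}(Nn)^{N^2}\,2^{-2^{(N-T)n-1}}.$$
This tends to zero as $Nn\to\infty$.

Now let $f$ be non-exceptional, and fix any protocol for it. Suppose that clients $h_1,\dots,h_j$ have been chosen, with $0\le j\le T$. Take a set $B$ of size $T$ that contains them. Some client $h_{j+1}\notin B$ exchanges more than $S$ private bits with clients outside $B$. These links avoid $h_1,\dots,h_j$, so none has been counted before. After $T+1$ steps, we have counted more than $(T+1)S$ bits. □
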